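# Minimax Contextual Pricing under the Cox Model without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual pricing, a seller posts a price for each customer and learns only whether the customer buys. Choi et al. (2023) modeled the hidden valuation by the Cox proportional hazards model and obtained regret $\widetilde O(T^{2/3}d)$ over $T$ rounds in dimension $d$. Kim et al. (2025) obtained $\widetilde O(T^{2/3}+\sqrt{dT})$ on price grids. Both results require stochastic contexts, a regular baseline, and hazard ratios bounded by a constant. We show that none of these conditions is needed. For i.i.d. contexts we prove regret $\widetilde O(T^{2/3}+\sqrt{dT})$ with a universal constant, for every context law, coefficient vector and baseline. For contexts chosen by an adaptive adversary from the unit ball, and coefficients of norm at most $B$, we show that the minimax regret is
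$$T^{2/3}+\min\{\sqrt{dT},\ \sqrt B\,T^{3/4},\ T\}$$
up to a power of $\log(BT)$, for all $T$, $d$ and $B\ge1$. The upper bounds follow from a reduction of Cox pricing to online forecasting, which also covers sparse, nonlinear and time-varying risk scores.

## 1. Introduction

A seller who adjusts prices to customer and product features has to learn demand from the prices that she posts. In round $t$ she sees a context $x_t\in\mathbb R^d$, posts $p_t$, and observes whether a hidden valuation $v_t$ exceeds $p_t$. Choi et al. (2023) proposed the proportional hazards (PH) model
$$\mathbb P(v_t>p\mid x_t)=S_0(p)^{\exp(x_t^\top\beta)},$$
in which both $\beta$ and the baseline $S_0$ are unknown. Their main theorem bounds the regret by $\widetilde O(T^{2/3}d)$ for sufficiently large $T$. The best later bound for fine price sets that we know of is $\widetilde O(T^{2/3}+\sqrt{dT})$, due to Kim et al. (2025).

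These analyses estimate $(\beta,S_0)$ and then price from the estimates. They therefore inherit the hypotheses of semi-parametric estimation theory. Choi et al. assume bounded i.i.d. contexts that identify $\beta$, and a baseline that has a positive continuous density and stays away from $0$ and $1$ on the price range. This excludes valuations that cluster at round numbers, and customers whose arrival depends on earlier prices. Their constant also involves the hazard ratio $\exp(x_t^\top\beta)$, which is exponential in the norm bounds and can hide a further dependence on $d$.

We give an algorithm that does not need to identify $\beta$ or $S_0$. It maintains lower confidence bounds on ratios of cumulative hazards along a binary tree of prices. A convexity property of the PH model keeps these bounds valid however poorly the context effect has been learned. They reduce the prices worth exploring in a round to a logarithmic number.

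*Table 1. Regret under the PH model. The bound of Kim et al. is the one for fine price grids.*

| Result | Regret | Contexts | Baseline | Size of $x_t^\top\beta$ |
|---|---|---|---|---|
| Choi et al. (2023) | $\widetilde O(T^{2/3}d)$ | i.i.d. | regular | constant |
| Kim et al. (2025) | $\widetilde O(T^{2/3}+\sqrt{dT})$ | stochastic | regular | constant |
| **Theorem 6.1(a)** | $\widetilde O(T^{2/3}+\sqrt{dT})$ | i.i.d., any law | arbitrary | unrestricted |
| **Theorems 6.1(b), 6.7** | $\widetilde\Theta(T^{2/3}+\min\{\sqrt{dT},\sqrt BT^{3/4},T\})$ | adaptive adversary | arbitrary | at most $B$ |

**Contributions.**

1. For i.i.d. contexts, we remove the boundedness, identifiability and smoothness assumptions of Choi et al. The order $T^{2/3}+\sqrt{dT}$ first appears in Kim et al. What is new is that it holds over the entire PH family, at every horizon, with a universal constant.
2. For adaptive adversarial contexts, we determine the minimax regret jointly in $T$, $d$ and $B$, up to logarithms. The rate is smaller than $T^{2/3}+\sqrt{dT}$ when $d\gg B\sqrt T$.
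3. We allow general risk scores in place of $x_t^\top\beta$. For example, $s$-sparse coefficients give regret $\widetilde O(T^{2/3}+\sqrt{sT\log d})$ with no design condition.

**Outline of paper.** Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the model. Section 5 presents the algorithm, Section 6 analyzes it, and Section 7 concludes. Appendix A contains the remaining proofs.

## 2. Related Works

**Pricing under the PH model.** The CoxCP algorithm of Choi et al. (2023) refits the nonparametric maximum likelihood estimator of Huang (1996) on doubling epochs. The BayesCoxCP algorithm of Kim et al. (2025) uses a Bayesian estimator and also obtains faster rates on coarse grids. Without contexts, regret of order $T^{2/3}$ is already unavoidable (Kleinberg & Leighton, 2003; Xu & Wang, 2022).

**Pricing under additive valuation models.** When the context shifts the valuation, regret $\widetilde O(T^{2/3})$ is known for Lipschitz noise distributions (Tullii et al., 2024; Gong et al., 2024). Xu & Wang (2026) allow discontinuous noise under well-conditioned stochastic contexts, using conservative markdowns. Gong et al. (2026) treat smooth noise by making the error of a pilot estimate second order. We also use markdowns and a second-order correction. Their methods work with the price minus a location shift, which has no counterpart in the PH model.

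**Contextual bandits.** With $K$ prices, the PH model has $K+d$ parameters. SquareCB (Foster & Rakhlin, 2020) then gives regret of order $\sqrt{KT(K+d)}+T/K$, which is at least $T^{3/4}$. Even for a linear link, the optimal general rate against adaptive contexts (Jin, 2026) would give $K^{1/4}\sqrt{(K+d)T}+T/K$, which is at least $T^{5/7}$. General bandit results thus do not yield Theorem 6.1.

**Techniques that we borrow.** Our sampling rule is a form of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), driven by a log-loss forecaster as in Foster & Krishnamurthy (2021). Randomizing between actions to cancel a nuisance term comes from semi-parametric bandits (Krishnamurthy et al., 2018). Hierarchical discretizations appear in other auction and pricing problems (Cesa-Bianchi et al., 2017; Dai et al., 2026). Our confidence bounds use testing by betting (Waudby-Smith & Ramdas, 2024), and Turner & Grünwald (2023) constructed such tests for convex hypotheses on two Bernoulli means. The forecasters are standard constructions, credited in Appendix A.4.

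## 3. Problem Setting

We scale the largest allowed price to $1$. Each round $t=1,\dots,T$ proceeds as follows.

1. A context $x_t$ is revealed.
2. The seller draws a price $p_t\in[0,1]$.
3. The seller observes $y_t=\mathbb 1\{v_t>p_t\}$ and earns $p_ty_t$.

Let $\mathcal G_t$ contain everything determined before the seller's draw in round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. Given $\mathcal G_t$, the valuation is independent of that draw. Put $S_t(p)=\mathbb P(v_t>p\mid\mathcal G_t)$ and $r_t(p)=pS_t(p)$. The regret is
$$R(T)=\sum_{t=1}^T\mathit{regret}(t),\qquad \mathit{regret}(t)=\sup_{p\in[0,1]}r_t(p)-r_t(p_t).$$
Since $S_t$ is nonincreasing, a markdown loses at most its own size:
$$r_t(p)\ge r_t(p')-(p'-p)\qquad\text{for }p\le p'.\tag{1}$$

Throughout, $T\ge8$ is known, $\delta\in(0,1)$, and $C$ denotes a universal constant that may change between lines.

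## 4. Cox Proportional Hazards (PH) Model

The PH model (Cox, 1972) states that
$$S_t(p)=S_0(p)^{\exp(u_t)},$$
where the *score* $u_t\in\mathbb R$ is $\mathcal G_t$-measurable. Except in Section 6.3, $u_t=x_t^\top\beta$. The baseline $S_0$ is any survival function. It may jump, be flat, or take the values $0$ and $1$. Equivalently, $S_t(p)=\mu(a_p+u_t)$, where $\mu(z)=\exp(-e^z)$ and $a_p=\log(-\log S_0(p))\in[-\infty,\infty]$.

**Exponents do not depend on the context.** Fix prices $p<p'$. Call $\rho\ge1$ *valid* for this pair if $S_0(p')\le S_0(p)^\rho$, and let $\rho^*\in[1,\infty]$ be the supremum of the valid exponents. In every round,
$$S_t(p')\le S_t(p)^\rho\iff\rho\le\rho^*.\tag{2}$$
If $\rho^*<\infty$, equality holds at $\rho^*$, which is then the ratio of the cumulative hazards at the two prices.

**Convexity.** Define $h(q,\hat q)=(q-\hat q)^2/\max\{q,\hat q\}$ on $[0,1]^2$, with $h(0,0)=0$. Then
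$$(q-\hat q)^2\le h(q,\hat q),\qquad(\sqrt q-\sqrt{\hat q})^2\le h(q,\hat q)\le4(\sqrt q-\sqrt{\hat q})^2.\tag{3}$$
For $\rho\in(1,2]$ we have
$$0\le q^\rho-\hat q^\rho-\rho\hat q^{\rho-1}(q-\hat q)\le h(q,\hat q).\tag{4}$$
Indeed, for $q\ne\hat q$ the middle expression equals
$$(q-\hat q)^2\rho(\rho-1)\int_0^1(1-s)\big(sq+(1-s)\hat q\big)^{\rho-2}ds.$$
Bound the base from below by $sq$ if $q>\hat q$, and by $(1-s)\hat q$ otherwise. In both cases the result is at most $(q-\hat q)^2\max\{q,\hat q\}^{\rho-2}\le h(q,\hat q)$.

The left inequality in (4) says that linearizing at a wrong forecast $\hat q$ cannot create evidence for an invalid exponent. The right inequality says that the evidence lost is of second order in the forecast error.

## 5. Proposed Algorithm

**Price tree.** Let $K=2^L$ with $L\ge1$, let $\epsilon=1/K$, and let $\mathcal P=\{0,\epsilon,\dots,1-\epsilon\}$. For a nonzero $m\in\mathcal P$, obtain its parent $\pi(m)$ by deleting the last nonzero binary digit of $m$. We call $(\pi(m),m)$ *edge $m$* and write $\ell_m=m-\pi(m)$ for its length. There are $K/2^{j+1}$ edges of length $2^j\epsilon$ for each $0\le j<L$, so
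$$\sum_m\ell_m=L/2.\tag{5}$$
Each edge carries a *certified exponent* $\underline\rho_m\in[1,2]$, initially $1$.

**Forecasts.** A forecaster supplies a $\mathcal G_t$-measurable function $\widehat S_t:\mathcal P\to[0,1]$. It need not be monotone or of PH form. We measure its error by
$$h_t(p)=h(S_t(p),\widehat S_t(p)),\qquad\mathcal E=\sum_{t=1}^T\mathbb E_th_t(p_t).$$
Let $\hat p_t$ maximize $p\widehat S_t(p)$ over $\mathcal P$. The *target revenue* is $\tau_t=\hat p_t\widehat S_t(\hat p_t)+\epsilon$.

**Blocks and challengers.** A dyadic interval is a set $\mathcal P\cap[l,l+w)$, where $w=2^j\epsilon\le1$ and $l\in\mathcal P$ is a multiple of $w$. It is *admissible* if $w\le l-\tau_t$. The *blocks* of round $t$ are the maximal admissible intervals.

Let $J$ be a block with left endpoint $l$, and let $p\in J$. Repeated application of $\pi$ leads from $p$ to $l$. Let $\mathrm{path}(p)$ be the set of edges traversed. There are at most $L-1$ of them, their lengths are distinct, and each satisfies $p-\pi(m)<2\ell_m$. Define
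$$A(p)=\prod_{m\in\mathrm{path}(p)}\underline\rho_m,\qquad c_J\in\operatorname*{argmin}_{p\in J}\frac{A(p)}{\log(p/\tau_t)},\qquad g_J=\tau_t-c_J\widehat S_t(c_J)\ge\epsilon.\tag{6}$$
Price $p$ beats the target exactly when its cumulative hazard is below $\log(p/\tau_t)$. The *challenger* $c_J$ is thus the price in $J$ that the certified exponents leave best placed to do so. Finding it requires no estimate of $u_t$.

**Testing an edge.** Set $\zeta=1/(8KL)$ and $\iota=\log(100K^4/\delta)$. Keep a wealth $W(m,\rho,\lambda)$, initially $1$, for each edge $m$, each $\rho\in\{1+\zeta,1+2\zeta,\dots,2\}$, and each power of two $\lambda\in[\zeta/104,1/4]$. There are at most $K\cdot8KL\cdot12L\le24K^4$ such triples.

To *test* edge $m$, post $\pi(m)$ or $m$ with probability $1/2$ each. With $\hat q=\widehat S_t(\pi(m))$, put
$$Z_t(\rho)=\begin{cases}\rho\hat q^{\rho-1}(y_t-\hat q)&\text{if }p_t=\pi(m),\\ \hat q^\rho-y_t&\text{if }p_t=m.\end{cases}$$
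Multiply each $W(m,\rho,\lambda)$ by $1+\lambda Z_t(\rho)$. Whenever $W(m,\rho,\lambda)\ge e^\iota$, set $\underline\rho_m\leftarrow\max\{\underline\rho_m,\rho\}$.

> **Algorithm 1. Pricing with certified hazard ratios**
>
> **Input:** $K$, $\delta$, and a forecaster.
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and obtain $\widehat S_t$. Compute $\hat p_t$, $\tau_t$, the blocks, and (6).
> 2. Draw one of the following options.
>    - For each block $J$: post $c_J$, with probability $P_J=\dfrac{\epsilon}{12Lg_J}$.
>    - For each block $J$ and each $m\in\mathrm{path}(c_J)$: test $m$, with probability $P_m=\dfrac{\epsilon}{12L(g_J+\ell_m)}$.
>    - With the remaining probability: post $\hat p_t$.
> 3. Pass $(x_t,p_t,y_t)$ to the forecaster.

The options of one block have total probability at most $(1+\sum_{j\ge0}2^{-j})/(12L)=1/(4L)$. There are at most $2L$ blocks by Lemma 6.3, so the draw is well defined. Apart from the forecast, a round takes $O(KL^2)$ arithmetic operations.

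## 6. Regret Analysis

### 6.1. Assumptions

We consider two alternative settings. Neither restricts $S_0$.

**Assumption 1** (Stochastic contexts). The contexts $x_1,\dots,x_T$ are i.i.d., or more generally exchangeable. Their law and $\beta\in\mathbb R^d$ are arbitrary and unknown.

**Assumption 2** (Adversarial contexts). We have $\|x_t\|_2\le1$ and $\|\beta\|_2\le B$ for a known $B\ge1$. The context $x_t$ may depend on $\beta$, $S_0$ and the whole past.

Under Assumption 1, put $D=d$ and $\Gamma=\log(T/\delta)$. Under Assumption 2, put $D=d_*:=\min\{d,B\sqrt T,T\}$ and $\Gamma=\log(BT/\delta)$. We take $K$ to be the largest power of two not exceeding $\max\{2,K_0\}$, where
$$K_0=\Gamma^{-2}\min\{T^{1/3},\sqrt{T/D}\}.\tag{7}$$

### 6.2. Regret Upper Bound

**Theorem 6.1.** *Run Algorithm 1 with this $K$ and the forecasters of Appendix A.4. Each of the following holds with probability at least $1-\delta$.*

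*(a) Under Assumption 1,*
$$R(T)\le C\log^4(T/\delta)\,\big(T^{2/3}+\sqrt{dT}\big).$$

*(b) Under Assumption 2,*
$$R(T)\le C\log^3(BT/\delta)\,\big(T^{2/3}+\sqrt{d_*T}\big).$$

The main step is a reduction that makes no assumption on the scores.

**Proposition 6.2.** *For every $K=2^L\ge2$, baseline, score process and forecaster, with probability at least $1-\delta$,*
$$R(T)\le C\big(LT/K+L^4K^2\iota+L^3K\mathcal E\big).$$

Inverse gap weighting over all $K$ prices, at the same exploration cost $T/K$, would pay $K^2\mathcal E$ in the last term. The certified exponents save a factor of $K$.

We prove the proposition from three lemmas. Using the exponents held at the start of round $t$, define the *slack* of edge $m$ by
$$\Delta_t(m)=S_t(\pi(m))^{\underline\rho_m}-S_t(m).$$
Call round $t$ *sound* if all these exponents are valid. This event is $\mathcal G_t$-measurable, and on it every slack is nonnegative. The first lemma shows that a challenger controls its entire block.

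**Lemma 6.3.** *There are at most $2L$ blocks, and they partition the grid prices $p\ge\tau_t+\epsilon$. Every challenger has $A(c_J)<2$. In a sound round, every $p\in J$ satisfies*
$$r_t(p)-\tau_t\le2\Big(\sqrt{h_t(c_J)}+2\sum_{m\in\mathrm{path}(c_J)}\Delta_t(m)-g_J\Big)_+.$$

Call a test of edge $m$ in round $t$ *significant* if $\Delta_t(m)>2\zeta$. Put $\Psi_t=L\Delta_t(m)^2+\ell_m\Delta_t(m)$ if round $t$ is a significant test of $m$, and $\Psi_t=0$ in all other rounds.

**Lemma 6.4.** *In a sound round,*
$$\mathbb E_t\,\mathit{regret}(t)\le5L\epsilon+48LK\,\mathbb E_t[h_t(p_t)+\Psi_t].$$

It remains to show that testing removes slack. Let $H_m$ be the sum of $h_t(\pi(m))$ over all rounds in which $m$ is tested.

**Lemma 6.5.** *With probability at least $1-\delta/2$, all rounds are sound and every edge $m$ satisfies*
$$\sum\Delta_t(m)^2\le CL(\iota+H_m),\qquad\sum\Delta_t(m)\le CL(KL\iota+H_m),$$
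*where both sums run over the significant tests of $m$.*

*Proof of Proposition 6.2.* For adapted $X_t\in[0,1]$, each of the inequalities
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\iota,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\iota$$
fails with probability at most $e^{-\iota}$. This follows from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

A test posts the parent with probability $1/2$, so the first inequality gives $\sum_mH_m\le4\mathcal E+\iota$. Lemma 6.5 and (5) then give
$$\sum_t\Psi_t\le C\sum_m\big[L^2(\iota+H_m)+\ell_mKL^2\iota\big]\le C(L^3K\iota+L^2\mathcal E).$$
The second inequality, applied to $\Psi_t/(L+1)$, gives the same bound for $\sum_t\mathbb E_t\Psi_t$.

By Azuma's inequality, with probability at least $1-e^{-\iota}$,
$$R(T)-\sum_t\mathbb E_t\,\mathit{regret}(t)\le\sqrt{T\iota}\le T/K+K\iota.$$
Summing Lemma 6.4 over $t$ proves the bound. The total failure probability is at most $\delta/2+3e^{-\iota}\le\delta$. ∎

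**Lemma 6.6.** *Suppose $K_0\ge2$. With probability at least $1-\delta/4$, we have $\mathcal E\le C\Gamma^3(K+D)$ under Assumption 1, and $\mathcal E\le C\Gamma(K+D)$ under Assumption 2.*

*Proof of Theorem 6.1.* Let $U=T^{2/3}+\sqrt{DT}$. If $K_0<2$, then $R(T)\le T\le2\Gamma^2U$. Otherwise $L,\iota\le C\Gamma$, and (7) gives
$$T/K\le2\Gamma^2U,\qquad K^2\le\Gamma^{-4}U,\qquad K(K+D)\le\Gamma^{-2}U.$$
Insert these bounds and Lemma 6.6 into Proposition 6.2. The failure probability is at most $\delta/2+3e^{-\iota}+\delta/4\le\delta$. ∎

**Discussion on lower bound.** The rates cannot be improved beyond logarithms, even on regular stochastic instances.

**Theorem 6.7.** *There is a universal $c>0$ such that, for all $T\ge8$, $d\ge1$, $B\ge1$ and every policy, some instance has*
$$\mathbb ER(T)\ge c\big(T^{2/3}+\sqrt{d_*T}\big).$$
*In this instance $\|\beta\|_2\le B$, the contexts are i.i.d. unit vectors with $\mathbb E[x_tx_t^\top]$ nonsingular, and the baseline has a positive continuous density on $[0,1]$.*

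This matches Theorem 6.1(b) with $\delta=1/T$. Taking $B=\sqrt T$ shows that it also matches part (a) whenever $d\le T$.

**Remark 6.8.** Exchangeability and the norm bound cannot be dropped together. For $d=1$ and $B=2^T\log(100T)$, every policy has expected regret at least $T/5$ on some instance with a deterministic context sequence (Appendix A.6).

### 6.3. Regret Upper Bound for General Scores

**Assumption 3** (Covered scores). The seller knows $B,D\ge1$ with $|u_t|\le B$. Put $\Gamma=\log(BT/\delta)$. She also has at most $e^{4\Gamma D}$ rules, where rule $i$ maps $(x_1,\dots,x_t)$ to a number $u_{i,t}$. Almost surely some $i$, which may depend on the whole run, satisfies $\max_t|u_{i,t}-u_t|\le\sqrt{D/T}$.

**Theorem 6.9.** *Under Assumption 3, for adaptive contexts and any baseline, Algorithm 1 with $K$ chosen from (7) and the forecaster of Appendix A.4 satisfies*
$$R(T)\le C\Gamma^3\big(T^{2/3}+\sqrt{DT}\big)$$
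*with probability at least $1-\delta$.*

*Proof.* Appendix A.4 proves the second bound of Lemma 6.6 under Assumption 3. The proof of Theorem 6.1 then applies unchanged. ∎

Counting nets gives the following examples, with the norm bounds of Assumption 2 in the linear cases.

- If $u_t=f(x_t)$ with $f$ in a finite class $\mathcal F$, take $D=1+\log|\mathcal F|$.
- If $\beta$ is $s$-sparse, take $D=s\log(ed)$.
- If $\beta$ changes at most $n$ times, take $D=(n+1)d$.
- If $u_t=f(x_t)$ with $f$ in an $\alpha$-Hölder ball on $[0,1]^d$, the log covering number at radius $\eta$ is $O(\eta^{-d/\alpha})$ (Kolmogorov & Tikhomirov, 1959). Thus $D=O(T^{d/(2\alpha+d)})$, and the regret remains $\widetilde O(T^{2/3})$ whenever $\alpha\ge d$.

## 7. Concluding Remarks

Under the PH model, irregular baselines and adaptive contexts change the minimax regret only by logarithmic factors. For i.i.d. contexts, no bound on the hazard ratios is needed.

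We have not optimized the logarithms or constants, and we report no experiments. The bound $\widetilde O(T^{2/3}+\sqrt{dT})$ under Assumption 2 can be attained using log-concave sampling (Remark A.3). The forecasters for Assumption 1 and for the dimension-free rate enumerate exponentially many experts, and efficient replacements remain open.

## References

Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

Choi, Y.-G., Kim, G.-S., Choi, Y., Cho, W., Paik, M. C., and Oh, M. Semi-parametric contextual pricing algorithm using Cox proportional hazards model. *ICML*, 2023.

Cox, D. R. Regression models and life-tables. *JRSS B*, 34(2), 1972.

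Dai, Y., Lin, T., and Slivkins, A. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: The importance of being improper. *COLT*, 2018.

Foster, D. J. and Krishnamurthy, A. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

Gong, X., You, W., and Zhang, J. Minimax optimality in contextual dynamic pricing with general valuation models. arXiv:2406.17184, 2024.

Gong, X., Zhang, Z., Miao, Z., and Zhang, J. Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142, 2026.

Huang, J. Efficient estimation for the proportional hazards model with interval censoring. *Annals of Statistics*, 24(2), 1996.

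Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

Kim, D., Choi, Y.-G., and Chae, M. A Bayesian approach to contextual dynamic pricing using the proportional hazards model with discrete price data. *NeurIPS*, 2025.

Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2), 1959.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. *ICML*, 2018.

Lazaric, A. and Munos, R. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

Lovász, L. and Vempala, S. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*, 2006.

Tullii, M., Gaucher, S., Merlis, N., and Perchet, V. Improved algorithms for contextual dynamic pricing. *NeurIPS*, 2024.

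Turner, R. and Grünwald, P. Exact anytime-valid confidence intervals for contingency tables and beyond. *Statistics & Probability Letters*, 2023.

Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. *JRSS B*, 86(1), 2024.

Xu, J. and Wang, Y.-X. Towards agnostic feature-based dynamic pricing: Linear policies vs linear valuation with unknown noise. *AISTATS*, 2022.

Xu, J. and Wang, Y.-X. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.

Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.

## A. Proofs

### A.1. Proof of Lemma 6.3

We omit the index $t$.

*Blocks.* A grid price $p$ forms an admissible singleton exactly when $p\ge\tau+\epsilon$. Dyadic intervals are nested or disjoint, so the blocks partition these prices.

Consider a block with left endpoint $l$ and width $w$. The whole grid is not admissible, so $w\le1/2$. The dyadic interval of width $2w$ containing the block is not admissible, and its left endpoint is at least $l-w$. Hence $\tau+w\le l<\tau+3w$. This allows at most two blocks for each of the $L$ widths.

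*The challenger.* Write $c=c_J$. Every $p\in J$ satisfies
$$p-\tau<2(l-\tau)\le2(c-\tau).\tag{8}$$
The function $b(p)=\log(p/\tau)$ is concave, strictly increasing, and zero at $\tau$. Thus $b(c)<2b(l)$. Since $A(l)=1$, definition (6) gives $A(c)\le b(c)/b(l)<2$.

*Comparison within the block.* Suppose the round is sound. If $S(l)=0$, all revenues in $J$ vanish and there is nothing to prove. Otherwise put $\theta=-A(c)\log S(l)/b(c)\ge0$. Applying (2) along the path of $p$, and then (6), gives
$$S(p)\le S(l)^{A(p)}\le e^{-\theta b(p)}=(\tau/p)^\theta.$$
The second inequality is an equality at $p=c$.

If $\theta\ge1$, then $r(p)\le\tau$. If $\theta<1$, the function $\phi(p)=p(\tau/p)^\theta-\tau$ is concave, increasing, and zero at $\tau$. By (8),
$$r(p)-\tau\le\phi(p)\le2\phi(c)=2\Big(c\big[S(l)^{A(c)}-\widehat S(c)\big]-g_J\Big).\tag{9}$$

List the path as $l=m_0<m_1<\dots<m_n=c$, and put $\alpha_i=A(c)/A(m_i)\in[1,2]$. The map $q\mapsto q^{\alpha_i}$ is $2$-Lipschitz on $[0,1]$. Telescoping gives
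$$S(l)^{A(c)}-S(c)=\sum_{i=1}^n\Big[\big(S(m_{i-1})^{\underline\rho_{m_i}}\big)^{\alpha_i}-S(m_i)^{\alpha_i}\Big]\le2\sum_{i=1}^n\Delta(m_i).$$
Insert this and $|S(c)-\widehat S(c)|\le\sqrt{h(c)}$ into (9). ∎

### A.2. Proof of Lemma 6.4

We compare both the best revenue and the earned revenue with $\tau_t$.

*The best revenue.* By (1), restricting to the grid loses at most $\epsilon$. A grid price outside the blocks earns less than $\tau_t+\epsilon$.

Let $p$ lie in a block $J$, and write $c=c_J$ and $g=g_J$. The path of $c$ has fewer than $L$ edges, so Lemma 6.3 gives
$$r_t(p)-\tau_t\le2\Big(\sqrt{h_t(c)}-\frac g2\Big)_++4\sum_{m\in\mathrm{path}(c)}\Big(\Delta_t(m)-\frac g{4L}\Big)_+.$$
The first term is at most $h_t(c)/g=12LK\,P_Jh_t(c)$.

For the other terms, note that $g/(4L)\ge2\zeta$ and $g(\Delta-g/(4L))\le L\Delta^2$. Therefore
$$(g+\ell_m)\Big(\Delta-\frac g{4L}\Big)_+\le(L\Delta^2+\ell_m\Delta)\,\mathbb 1\{\Delta>2\zeta\}.$$
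Since $1/(g+\ell_m)=12LK\,P_m$, we obtain
$$\sup_pr_t(p)-\tau_t\le2\epsilon+12LK\,\mathbb E_th_t(p_t)+48LK\,\mathbb E_t\Psi_t.\tag{10}$$

*The earned revenue.* For the greedy price,
$$\tau_t-r_t(\hat p_t)\le\epsilon+\sqrt{h_t(\hat p_t)}\le2\epsilon+Kh_t(\hat p_t).$$
For a challenger,
$$\tau_t-r_t(c)\le g+\sqrt{h_t(c)}\le2g+h_t(c)/g.$$
A test of $m\in\mathrm{path}(c)$ posts a price in $(c-2\ell_m,c]$. By (1), its shortfall from $\tau_t$ is at most $2(g+\ell_m)+h_t(c)/g$.

A block has at most $L$ options, with total probability at most $1/(4L)$. Its contribution to the expected shortfall is therefore at most
$$L\cdot\frac{2\epsilon}{12L}+\frac{h_t(c)}{4Lg}=\frac\epsilon6+3K\,P_Jh_t(c).$$
Summing over the blocks and the greedy option gives
$$\tau_t-\mathbb E_tr_t(p_t)\le(2+L/3)\epsilon+3K\,\mathbb E_th_t(p_t).$$
Adding (10) proves the lemma. ∎

### A.3. Proof of Lemma 6.5

Fix an edge $m$, and let $\rho^*$ be the supremum of its valid exponents. For a round $t$ that tests $m$, write
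$$q=S_t(\pi(m)),\qquad q'=S_t(m),\qquad\hat q=\widehat S_t(\pi(m)),\qquad h=h(q,\hat q),\qquad d_t(\rho)=q^\rho-q'.$$
Let $\mathbb E'$ denote expectation given $\mathcal G_t$ and the decision to test $m$. Note that $|\lambda Z_t(\rho)|\le1/2$.

**Step 1: Soundness.** We have $2\mathbb E'Z_t(\rho)=\hat q^\rho+\rho\hat q^{\rho-1}(q-\hat q)-q'$. By (4),
$$d_t(\rho)-h\le2\mathbb E'Z_t(\rho)\le d_t(\rho).\tag{11}$$
If $\rho>\rho^*$, then $d_t(\rho)<0$ by (2). In that case $W(m,\rho,\lambda)$ is a nonnegative supermartingale. By Ville's inequality, it ever reaches $e^\iota$ with probability at most $e^{-\iota}$. A union bound over the triples shows that all rounds are sound with probability at least $1-\delta/4$.

**Step 2: A variance bound.** Let $\rho\in(1,2]$ satisfy $\kappa:=\min\{1,\rho^*-\rho\}>0$. Put $V=q^\rho(1-q)$. The exponent $\rho+\kappa$ is valid, so
$$d_t(\rho)\ge q^\rho(1-q^\kappa)\ge\kappa V.\tag{12}$$
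Direct calculation gives
$$2\mathbb E'Z_t(\rho)^2=\rho^2\hat q^{2\rho-2}\big[q(1-q)+(q-\hat q)^2\big]+q'(1-q')+(\hat q^\rho-q')^2.$$
We bound the three terms in turn.

- If $\hat q\le2q$, then $\hat q^{2\rho-2}\le\hat q^{\rho-1}\le2q^{\rho-1}$. If $\hat q>2q$, then $q\le2h$. In either case $\hat q^{2\rho-2}q(1-q)\le2V+2h$, so the first term is at most $8V+12h$.
- The second term is at most $q^\rho(1-q^\rho)+d_t(\rho)\le2V+d_t(\rho)$.
- The third term is at most $2(\hat q^\rho-q^\rho)^2+2d_t(\rho)^2\le8h+2d_t(\rho)$.

Together with (12), these give
$$2\mathbb E'Z_t(\rho)^2\le13\,d_t(\rho)/\kappa+20h.\tag{13}$$

**Step 3: An uncertified exponent has little accumulated slack.** For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence
$$W(m,\rho,\lambda)^{-1}\exp\Big(\sum_t\big[\lambda\mathbb E'Z_t(\rho)-2\lambda^2\mathbb E'Z_t(\rho)^2\big]\Big)$$
is a supermartingale, where the sum runs over the tests of $m$ so far. With probability at least $1-\delta/4$, these processes stay below $e^\iota$ for all triples and all times. From now on we work on this event and the event of Step 1.

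Suppose a grid exponent $\rho$ has $\kappa\ge\zeta$ and exceeds $\underline\rho_m$ at the start of round $n$. Choose the power of two $\lambda\in(\kappa/104,\kappa/52]$. By (11) and (13),
$$\lambda\mathbb E'Z_t(\rho)-2\lambda^2\mathbb E'Z_t(\rho)^2\ge\lambda\big(d_t(\rho)/4-h\big).$$
The wealth $W(m,\rho,\lambda)$ is still below $e^\iota$, so the right sides sum to at most $2\iota$. Thus
$$\sum_{t<n,\ t\text{ tests }m}d_t(\rho)\le832\,\iota/\kappa+4H_m.\tag{14}$$

**Step 4: Summing the current slacks.** For a significant test at time $t$, let $\rho_t$ be the value of $\underline\rho_m$ at the start of the round. Put $\kappa_t=\min\{1,\rho^*-\rho_t\}$. Lemma 6.3 gives $\rho_t<2$. Since $q\log(1/q)\le1$, the map $\rho\mapsto q^\rho$ is $1$-Lipschitz on $[1,\infty)$. Therefore
$$2\zeta<\Delta_t(m)=d_t(\rho_t)\le\min\{\kappa_t,q\}.\tag{15}$$

Group the significant tests by the pair $(\lfloor L\rho_t\rfloor,\lfloor\log_2\kappa_t\rfloor)$. Each coordinate is monotone in $t$ and takes at most $CL$ values. So there are at most $CL$ groups.

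Fix a group and let $n$ be its last round. Put $\rho=\rho_n+\zeta\le2$ and $\kappa=\min\{1,\rho^*-\rho\}$. By (15), $\kappa\ge\kappa_n-\zeta>\kappa_n/2>\zeta$, so (14) applies. Every $t$ in the group satisfies
$$\rho-\rho_t\le\kappa_t\le2\kappa_n\le4\kappa,\qquad\rho-\rho_t\le2/L,\qquad\log(1/q)\le\log(4KL)\le3L.$$
It follows, using (12), that
$$d_t(\rho_t)-d_t(\rho)=q^{\rho_t}(1-q^{\rho-\rho_t})\le e^6q^\rho\cdot4(1-q^\kappa)\le4e^6d_t(\rho).$$

Round $n$ contributes slack at most $1$. By (14), the slacks in the group therefore sum to at most $C(\iota/\kappa+H_m)\le C(KL\iota+H_m)$. Each slack in the group is at most $4\kappa\le4$, so their squares sum to at most $C(\iota+H_m)$. Summing over the groups proves the lemma. ∎

### A.4. Proof of Lemma 6.6

Write $\chi^2(q,g)=(q-g)^2/(g(1-g))$. The first lemma is the usual Hellinger bound for Bayesian mixtures (cf. Zhang, 2006).

**Lemma A.1.** *Fix an interval $I$ of rounds and at most $N$ experts, chosen at its start. Expert $j$ issues $\mathcal G_t$-measurable forecasts $g_{j,t}:\mathcal P\to(0,1)$. Let $\widehat S_t$ be their average, weighted by their likelihoods on the earlier rounds of $I$. With probability at least $1-2\delta'$, every $j$ satisfies*
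$$\sum_{t\in I}\mathbb E_th_t(p_t)\le8\log N+12\log\frac1{\delta'}+4\sum_{t\in I}\log\big(1+\chi^2(S_t(p_t),g_{j,t}(p_t))\big).$$

*Proof.* Let $f_t$, $\hat f_t$ and $f_{j,t}$ be the probabilities given to the observed $y_t$ by the truth, the mixture and expert $j$. By (3), $\mathbb E_t(\hat f_t/f_t)^{1/2}\le1-\mathbb E_th_t(p_t)/8$. By Markov's inequality, with probability at least $1-\delta'$,
$$\sum\mathbb E_th_t(p_t)\le4\sum\log(f_t/\hat f_t)+8\log(1/\delta').$$
Telescoping the mixture gives $\prod\hat f_t\ge N^{-1}\prod f_{j,t}$.

Given $\mathcal G_t$ and $p_t$, the mean of $f_t/f_{j,t}$ is $1+\chi^2(S_t(p_t),g_{j,t}(p_t))$. By Markov's inequality and a union bound, with probability at least $1-\delta'$, all $j$ satisfy
$$\sum\log(f_t/f_{j,t})\le\sum\log(1+\chi^2)+\log(N/\delta').$$
Combine the three inequalities. ∎

Say that $z'\in\mathbb R$ is *$\eta$-close* to $z\in[-\infty,\infty]$ if one of the following holds:

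- $|z-z'|\le\eta$;
- $z\ge z'$ and $\mu(z')\le1/T$;
- $z\le z'$ and $\mu(z')\ge1-1/T$.

**Lemma A.2.** *For $\eta\le1/4$, the quantity $\chi^2(\mu(z),\mu(z'))$ is at most $C\eta^2$ in the first case, and at most $2/T$ in the other two.*

*Proof.* In the first case put $s=e^{z'}$. Between $z$ and $z'$, the exponential lies in $[3s/4,4s/3]$. The mean value theorem gives
$$\chi^2\le\frac{16}9\,\eta^2\,\frac{s^2e^{-s/2}}{1-e^{-s}}\le C\eta^2.$$
In the second case, $\chi^2\le\mu(z')/(1-\mu(z'))\le2/T$. The third case is symmetric. ∎

**The forecaster under Assumption 3.** Put $\eta=\sqrt{D/T}$. Since $K_0\ge2$ and $\Gamma\ge2$, we have $\eta+1/T\le1/4$. Let $M=B+\log T+1$, and let $\mathcal A$ be a smallest $1/T$-net of $[-M,M]$. Use the mixture of the experts
$$p\mapsto\mu(a'_p+u_{i,t}),\qquad a'\in\mathcal A^{\mathcal P},\quad i\text{ a rule}.$$
Their number satisfies $\log N\le C\Gamma(K+D)$.

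Take the rule $i$ given by Assumption 3. Take $a'_p$ within $1/T$ of the projection of $a_p$ onto $[-M,M]$. Then $z'=a'_p+u_{i,t}$ is $(\eta+1/T)$-close to $z=a_p+u_t$. This is immediate if $|a_p|\le M$. If $a_p>M$, it follows from $\log T\le z'\le z+\eta+1/T$. If $a_p<-M$, it follows from $z-\eta-1/T\le z'\le-\log T$.

By Lemma A.2, the $\chi^2$ terms of this expert sum to at most $CD$. Lemma A.1 with $\delta'=\delta/8$ gives $\mathcal E\le C\Gamma(K+D)$.

**Assumption 2 implies Assumption 3.** The case $D=T$ is excluded by $K_0\ge2$. If $D=d$, use the linear rules from an $\eta$-net of the ball of radius $B$. There are at most $(1+2B/\eta)^d\le e^{2\Gamma D}$ of them.

If $D=B\sqrt T$, we index the rules by perceptron updates, following Ben-David et al. (2009). Start from $\beta'=0$. In round $t$, while $|x_t^\top(\beta-\beta')|>\eta$, add $\eta x_t$ times the sign of $x_t^\top(\beta-\beta')$ to $\beta'$. Each update lowers $\|\beta-\beta'\|_2^2$ by at least $\eta^2$, so there are at most $B^2/\eta^2=D$ updates.

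The list of update times and signs, together with the contexts, determines $x_t^\top\beta'$ after the updates of each round. Take one rule for each possible list. There are at most $(2T+1)^D\le e^{2\Gamma D}$ lists, and one of them is accurate to within $\eta$ in every round.

**The forecaster under Assumption 1.** We build covers from past contexts, as in Lazaric & Munos (2009). Let $[z_-,z_+]=\mu^{-1}([1/T,1-1/T])$, which is contained in $[-\log T,\log T]$. Let $\mathcal Z$ be a grid of this interval with both endpoints, spacing at most $1/T$, and at most $T^2$ points. Let $Q(z)$ be the largest point of $\mathcal Z$ not exceeding $\max\{z,z_-\}$. Then $Q(z)$ is $1/T$-close to $z$.

A parameter $(a',\beta')\in\mathbb R^{K+d}$ defines the *table* $(Q(a'_p+x_s^\top\beta'))_{s\le n,\,p\in\mathcal P}$ on the first $n\le T$ contexts. The table is determined by membership of the parameter in at most $T^4$ halfspaces. By Sauer's lemma, there are at most $N=(T^4+1)^{K+d}$ tables. The true table is among them, since an infinite $a_p$ can be replaced by a finite value on a finite sample.

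Slightly increasing every $a'_p$ preserves the table and makes all its defining inequalities strict. Each table therefore has a rational representative, which can be chosen measurably.

Forecast arbitrarily in round $1$. For $n=1,2,4,\dots$ below $T$, put $n'=\min\{2n,T\}$. On rounds $n+1,\dots,n'$, run a fresh mixture of the experts $p\mapsto\mu(Q(a'_p+x_t^\top\beta'))$, with one representative for each table on $x_1,\dots,x_n$. Algorithm 1 itself is not restarted.

For each parameter, consider the set of indices $s\le n'$ at which its table differs from the true table at some price. There are at most $N$ such sets. Under a uniformly random reordering of $x_1,\dots,x_{n'}$, a given set of size at least $k$ avoids the first $n$ positions with probability at most $2^{-k}$.

Take $k=\lceil\log_2(N/\delta')\rceil$. By exchangeability, with probability at least $1-\delta'$, every parameter that agrees with the true table on the first $n$ contexts differs from it in at most $k$ rounds of the epoch. One of the experts is such a parameter. In those rounds, its term $\log(1+\chi^2)$ is at most $\log(1+2T)$. In all other rounds it is at most $C/T$, by Lemma A.2.

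Take $\delta'=\delta/(12T)$. By Lemma A.1, each epoch contributes at most $C\Gamma^2(K+d)$ to $\mathcal E$, except with probability $3\delta'$. There are at most $\lceil\log_2T\rceil$ epochs, which proves Lemma 6.6. ∎

**Remark A.3** (Log-concave implementation). Under Assumption 2, tune $K$ with $D=d$ and use the uniform prior on $\Theta=[-M,M]^K\times\{\|\beta'\|_2\le B\}$. The posterior is log-concave because $\log\mu$ and $\log(1-\mu)$ are concave. Foster et al. (2018) use the same device for logistic regression.

The bound on $\mathcal E$ is unchanged. Let $\theta^*$ be the true parameter with each $a_p$ projected onto $[-M,M]$, and let $s=1/(2MT)$. The set $(1-s)\theta^*+s\Theta$ has prior mass $s^{K+d}$, and all its predictions are $2/T$-close to the truth. In the proof of Lemma A.1, compare with the Bayesian mixture restricted to this set. Its $\chi^2$ terms are at most $C/T$, by convexity of $\chi^2(q,\cdot)$. Hence $\mathcal E\le C\Gamma(K+d)$.

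By (3), an additive error of $1/T$ in each forecast raises $\mathcal E$ to at most $8\mathcal E+8$. It therefore suffices to average polynomially many draws from a log-concave sampler, such as that of Lovász & Vempala (2006).

### A.5. Proof of Theorem 6.7

It suffices to prove each of the two terms on its own instance. Define
$$S_\circ(p)=\begin{cases}1-\frac p4-\frac{27}2p^4,&0\le p\le\frac13,\\[2pt] \frac1{4p},&\frac13\le p\le\frac23,\\[2pt] \frac1{4p}-\frac94\big(p-\frac23\big)^2,&\frac23\le p\le1.\end{cases}$$
This function decreases from $1$ to $0$ and has a continuous negative derivative. It satisfies $pS_\circ(p)\le1/4$ everywhere, because its first piece is concave and tangent to $1/(4p)$ at $p=1/3$. Below we use that the Kullback–Leibler (KL) divergence is at most $\chi^2$.

**The term $T^{2/3}$.** This is a smooth version of the construction of Kleinberg & Leighton (2003). Let $\beta=0$, and let the contexts be uniform on the standard basis. Put $n=\lceil T^{1/3}\rceil\ge2$ and $\eta=1/(20n)$. Split $[1/3,2/3)$ into $n$ equal half-open intervals. Under $S_\circ$, one of them, $I$, receives at most $T/n$ prices in expectation.

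Add $\eta\sin^2(3\pi n(p-1/3))$ to $S_\circ$ on $I$. The derivative remains continuous and negative, because $3\pi/20<9/16$. On $I$, both baselines lie in $[3/8,3/4]$. The KL divergence from the law of the original history to that of the perturbed one is thus at most $6\eta^2T/n\le0.015$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Under the perturbed baseline, at least $0.4T$ prices therefore fall outside $I$ in expectation. Each of them loses at least $\eta/3$. The regret is at least a constant times $T^{2/3}$.

**The term $\sqrt{d_*T}$.** We use Assouad's method with the baseline $S_\circ$. Put $k=\lfloor d_*\rfloor\ge1$ and $\alpha=c_0\sqrt{k/T}$, for a small universal $c_0\le1/8$. Let $\beta=\alpha\sum_{i\le k}\sigma_ie_i$, with independent uniform signs $\sigma_i$. Then $\|\beta\|_2=c_0k/\sqrt T\le B$.

Draw contexts from the equal mixture of the uniform laws on $\{e_1,\dots,e_k\}$ and $\{e_1,\dots,e_d\}$. Each $e_i$ with $i\le k$ has probability between $1/(2k)$ and $1/k$.

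At such a context, put $w=e^{\sigma_i\alpha}$. The revenue of price $p$ is at most $4^{-w}p^{1-w}$, with equality on $[1/3,2/3]$. If $\sigma_i=1$, any price above $1/2$ loses at least $c_1\alpha$ against the price $1/3$. If $\sigma_i=-1$, any price at most $1/2$ loses at least $c_1\alpha$ against the price $2/3$. Here $c_1>0$ is universal.

By Lemma A.2, flipping $\sigma_i$ changes the law of the history by KL divergence at most $C\alpha^2T/k$. This is at most $1/2$ for small $c_0$, so the total variation distance is at most $1/2$. The context $x_t$ is independent of the past. Hence, given $x_t=e_i$, the price lies on the wrong side of $1/2$ with probability at least $1/4$, averaged over the signs. The average regret is at least $c_1\alpha T/8$, which is a constant times $\sqrt{d_*T}$. ∎

### A.6. Proof of Remark 6.8

Let $M=\log(100T)$, and draw independent uniform signs $\sigma_1,\dots,\sigma_T$. Put
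$$\theta=M\sum_{s\le T}\sigma_s2^{T-s},\qquad u_t=M\sum_{s<t}\sigma_s2^{T-s},\qquad\beta=B,\qquad x_t=u_t/B.$$
Let $S_0=1$ on $[0,1/2)$ and $S_0=\mu(-\theta)$ on $[1/2,1]$. Since $\sigma_t(\theta-u_t)\ge M$, the sale probability at any price $p\ge1/2$ is within $1/(100T)$ of $\mathbb 1\{\sigma_t=1\}$. The optimal total revenue thus has mean at least $3T/4-1/100$.

Suppose that the sale probability at these prices equaled the indicator exactly. Then $\sigma_t$ would be independent of the seller's information in round $t$, and she would earn at most $T/2$ in expectation. The true and idealized processes can be coupled to agree with probability at least $0.99$. Her expected revenue is therefore at most $T/2+T/100$. The average regret is at least $T/5$, so some fixed sign sequence gives at least this much. ∎
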